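# Self-Optimization of the Adaptation Gain in Kalman Filter Based Regulation of Slowly Drifting Plants

Claude

*Autonomous unpublished manuscript*

**Abstract—The Kalman filter tracking algorithm with a small fixed gain $\mu$ is studied in closed loop with the minimum variance regulator. The plant is a minimum phase, coprime ARX system with unit delay, whose parameters follow a random walk with step $\gamma$. Open-loop theory suggests an excess output variance $(\mu J_v+\gamma^2J_w/\mu)/2$, so that $\mu$ would have to be tuned to the unknown drift. We prove that the closed loop attains instead the minimum of this expression over $\mu$, up to a vanishing relative error and a start-up cost. This holds with high probability for $\mu^{2-\delta}\le\gamma\le\mu/\delta$, for martingale noises with all moments, and for initial estimates in a fixed neighborhood of the true parameter. It covers $O(\gamma^{-2})$ steps, as long as the plant stays in a compact admissible set. For Gaussian noises we also prove a lower bound for all causal control laws. Apart from the start-up cost, the regulator attains it if there are two parameters, or if the drift covariance is known up to a scalar.**

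## I. Introduction

Every tracking algorithm has a gain, and choosing it is the main design problem. Consider the regression

$$y_k=\varphi_k^\top\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\gamma w_{k+1},\tag{1}$$

where $\varphi_k\in\mathbb R^d$ is known, $v_k$ and $w_k$ are white noises, and $\gamma$ is small. Let $\hat\theta_k$ come from an algorithm with gain $\mu$, and write $\tilde\theta_k=\theta_k-\hat\theta_k$.

Guo and Ljung [9] justified a simple approximation of the covariance of $\tilde\theta_k$ for the least mean squares (LMS), recursive least squares (RLS), and Kalman filter (KF) algorithms. For the mean square of $\varphi_k^\top\tilde\theta_k$, it leads to

$$J(\mu)=\frac12\Big(\mu J_v+\frac{\gamma^2}{\mu}J_w\Big).\tag{2}$$

The first term is due to noise and the second to lag. The best gain is proportional to $\gamma$, which is seldom known.

A principal use of tracking is adaptive control. The self-tuning regulator [2] chooses its input so that

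$$\varphi_k^\top\hat\theta_k=0.\tag{3}$$

This case lies outside [9]. The regressors inherit the long memory of $\theta_k$, and by (3) they never excite the direction of the current estimate. One might expect the performance to be (2) at best. We shall see that for the KF algorithm it is better.

*Example 1.1—A Preview:* Let $y_k=b_ku_k+a_ky_{k-1}+v_k$, where both coefficients drift, and let the noise covariances and the design matrix of the filter be identities. The regulator is $u_k=-(\hat a_k/\hat b_k)y_{k-1}$, and $J_v=J_w=(1+a_k^2/b_k^2)^{1/2}$.

Suppose that $\gamma=\mu^{3/2}$, so that the gain is far too large. Then (2) predicts a loss per step of order $\gamma^{2/3}$. Theorem 3.1 shows that the average loss is in fact asymptotic to the average of $\gamma J_v$, which is the minimum of (2).

The reason is that $\hat a_k$ and $\hat b_k$ both grow to $\mu/\gamma$ times their true values. This does not change the control law, which uses only their ratio. It does change the sensitivity of that ratio to new data. The effective gain is $\mu b_k/\hat b_k$, and it settles at $\gamma$. □

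The general result has the form

$$\sum_k(y_k-v_k)^2\approx\sum_k\min_{\nu>0}J(\nu,\theta_k).\tag{4}$$

The algorithm is the standard one, with no probing, projection, or gain adaptation added.

Control of plants with random parameters through a Kalman filter goes back to [1]. Stability results are given in [7] and [16], and bounds on achievable performance in [17]. For constant parameters, stability and optimality of the least squares regulator were established in [8]. The work closest to ours concerns the unexcited direction, also for constant parameters. In [3], gradient estimates are shown to converge to a random multiple of the true vector, while Liu [14] recently showed that least squares slowly finds the correct multiple. Other recent work treats abrupt changes in closed loop [15] and momentum algorithms under excitation conditions [11].

A gain can also be optimized by a second recursion designed for the purpose [4], [13]. To our knowledge, it has not been observed that the KF regulator already contains such a recursion.

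Section II describes the regulator, and Section III states and discusses the results. Section IV gives a general theorem for regressions obeying (3), and Section V applies it to the regulator. The longer proofs are in the appendices.

## II. The Plant and the Algorithm

Let $u_k$ be the input applied just before $y_k$ is measured. With $n_a\ge1$, $n_b\ge0$, and $d=n_a+n_b+1$, the plant is (1) with

$$\varphi_k=(u_k,\psi_k^\top)^\top,\qquad \psi_k=(u_{k-1},\dots,u_{k-n_b},y_{k-1},\dots,y_{k-n_a})^\top.\tag{5}$$

For $\theta=(b_0,\dots,b_{n_b},a_1,\dots,a_{n_a})^\top$, put $b(\lambda)=\sum b_i\lambda^i$ and $a(\lambda)=\sum a_i\lambda^i$. Call $\theta$ *admissible* if $b$ has no zero in $|\lambda|\le1$, the polynomials $a$ and $b$ are coprime, and $(a_{n_a},b_{n_b})\neq0$.

The estimator is the KF algorithm of [9], with its scalar design parameter normalized to one:

$$\hat\theta_{k+1}=\hat\theta_k+\mu L_k(y_k-\varphi_k^\top\hat\theta_k),\qquad L_k=\frac{P_k\varphi_k}{1+\mu\varphi_k^\top P_k\varphi_k},\tag{6}$$

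$$P_{k+1}=P_k-\mu L_k\varphi_k^\top P_k+\mu Q.\tag{7}$$

The matrices $P_0>0$ and $Q>0$ are arbitrary. The input solves (3). If the first entry of $\hat\theta_k$ vanishes, we set $u_k=0$.

Since $E[y_k^2\mid\text{past},\theta_k]$ is the noise variance plus $(y_k-v_k)^2$, we call $(y_k-v_k)^2$ the *loss*.

Let $S(\theta)$ be the stationary covariance of $\varphi_k$ when the plant is frozen at $\theta$ and regulated with $\theta$ known. Define

$$B=(Q^{1/2}SQ^{1/2})^{1/2},\qquad J_v=R_v\operatorname{tr}B,\qquad J_w=\operatorname{tr}(BQ^{-1/2}Q_wQ^{-1/2}),\tag{8}$$

where $R_v$ and $Q_w$ are the covariances of $v_k$ and $w_k$. Let $J(\nu,\theta)$ be (2) with these coefficients and with gain $\nu$.

To connect this with [9], suppose for a moment that $S>0$. The stationary covariance $\Pi$ found there solves

$$\tilde RS\Pi+\Pi S\tilde R=\mu R_vQ+\gamma^2Q_w/\mu,\qquad \tilde RS\tilde R=Q.$$

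Multiplying by $\tilde R^{-1}$ and taking traces gives $\operatorname{tr}S\Pi=J(\mu,\theta)$. Our $S$ is singular, but (8) remains meaningful.

The minimum of $J(\cdot,\theta)$ is $\gamma J^*(\theta)$ and is attained at $\nu^*(\theta)$, where

$$\nu^*=\gamma\sqrt{J_w/J_v},\qquad J^*=\sqrt{J_vJ_w}.\tag{9}$$

We shall also use a quantity that does not depend on the design:

$$J^0(\theta)=\sqrt{R_v}\,\operatorname{tr}\big[(Q_w^{1/2}S(\theta)Q_w^{1/2})^{1/2}\big].\tag{10}$$

## III. The Main Result

### A. The Assumptions

We need an admissible plant, white noises, and a gain that is not extremely far from the drift rate. The precise conditions follow.

**P1:** $D$ is a compact set of admissible parameters, and $\theta_0$ is an interior point. The initial values $\theta_0,\psi_0,\hat\theta_0$ are deterministic. For a fixed $T>0$, the system is considered up to

$$\tau=\min\{k:\ \theta_k\notin D\ \text{ or }\ k\ge T\gamma^{-2}\}.$$

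**P2:** There is a filtration such that $v_k$ and $w_{k+1}$ are $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, they have mean zero, are uncorrelated, and have covariances $R_v>0$ and $Q_w>0$. Also, $\sup_kE(|v_k|^r+|w_{k+1}|^r)<\infty$ for every $r$.

**P3:** For a fixed $\delta\in(0,1)$,

$$\mu^{2-\delta}\le\gamma\le\mu/\delta.\tag{11}$$

All data except $\mu$, $\gamma$, and $\hat\theta_0$ are fixed, and constants may depend on them.

### B. The Result

Put

$$\sigma=\mu^{1/4}+\mu/\sqrt\gamma,\qquad k^*=\gamma^{-2}\sqrt\mu\,\log^2\mu .$$

**Theorem 3.1:** Assume P1–P3. There are $c_0,C>0$ with the following property. For all $\varepsilon,p>0$ there is $\mu^*>0$ such that, if $\mu<\mu^*$ and $|\tilde\theta_0|\le c_0$, then the following hold with probability at least $1-\mu^p$.

i) For $k<\tau$, equation (3) holds and $|\varphi_k|\le\mu^{-\varepsilon}$.

ii) For $k^*\le k<\tau$,

$$\Big|\frac{\nu^*(\theta_k)}{\mu}\hat\theta_k-\theta_k\Big|\le\mu^{-\varepsilon}\sigma.\tag{12}$$

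iii) For all $n\le\tau$,

$$\Big|\sum_{k<n}(y_k-v_k)^2-\gamma\sum_{k<n}J^*(\theta_k)\Big|\le\frac{C|\tilde\theta_0|^2}{\mu}+\frac{\mu^{-\varepsilon}\sigma^2}{\gamma}.\tag{13}$$

The next result concerns all *causal control laws*. In such a law, $u_k$ is any measurable function of $y_0,\dots,y_{k-1}$ and an independent randomization. The law may use $\theta_0,\gamma,R_v$, and $Q_w$, so dual controllers are included.

**Theorem 3.2:** Assume P1 and P2, with all $v_k$ and $w_k$ independent and Gaussian. For each $\varepsilon>0$, uniformly over causal control laws,

$$P\Big\{\sum_{k<\tau}(y_k-v_k)^2\le(1-\varepsilon)\gamma\sum_{k<\tau}J^0(\theta_k)\Big\}\to0\quad\text{as }\gamma\to0.\tag{14}$$

**Corollary 3.1:** Under the assumptions of both theorems, suppose that $d=2$ or that $Q$ is a scalar multiple of $Q_w$. If $\mu\to0$ and $\gamma|\tilde\theta_0|^2/\mu\to0$, then the total loss of the regulator, divided by $\gamma\sum_{k<\tau}J^0(\theta_k)$, tends to one in probability. The regulator is thus asymptotically optimal among all causal control laws.

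*Proof:* By Doob's inequality, $\gamma^2\tau$ is bounded away from zero in probability, so the right side of (13) is negligible. If $Q$ is a multiple of $Q_w$, substitution gives $J^*=J^0$. If $d=2$, then $S$ has rank one (Section V), and $J_vJ_w=R_v\operatorname{tr}(SQ_w)=(J^0)^2$. □

Theorem 3.1 is proved in Section V and Theorem 3.2 in Appendix B.

### C. The Degree of Approximation

The horizon $\tau$ is of order $\gamma^{-2}$, which is the time the plant needs to change substantially. The main term of (13) is then of order $1/\gamma$. Apart from start-up and the factor $\mu^{-\varepsilon}$, the relative error is of order $\sqrt\mu+\mu^2/\gamma$. This includes the cost of the tuning period, which takes a vanishing fraction of the horizon. The start-up term is negligible if either $\gamma/\mu$ or $\tilde\theta_0$ tends to zero.

### D. The Scope of the Conditions

A random walk eventually leaves any compact set, so some stopping rule is needed. The theorem is local in $\hat\theta_0$, but $c_0$ does not shrink with $\mu$ or $\gamma$. Since the control law divides by an estimate, we state the result with high probability and make no claim about the expected loss.

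Condition P3 allows any fixed ratio $\mu/\gamma$, and also gains almost as large as $\sqrt\gamma$. We do not know whether the range (11) can be enlarged.

### E. Practical Consequences

Within (11), the size of $\mu$ does not affect the leading term of the loss. Only the shape of $Q$ matters, and for $d=2$ even that is immaterial.

The estimate, on the other hand, should not be used as a model of the plant. By (12), it is wrong by the factor $\mu/\nu^*$, even if it starts at the true value. This bias is what makes the regulation efficient.

## IV. A General Theorem

The mechanism uses only (3) and an averaging property of the regressors. In this section and in Appendix A we take $Q=I$. The set $D$ is now any compact set that excludes the origin and has $\theta_0$ in its interior.

### A. Notations

a) We write $\Delta X_k=X_{k+1}-X_k$ and often omit the index $k$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

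b) An event holds *with overwhelming probability* (w.o.p.) if, for each $p$, its probability exceeds $1-\mu^p$ for small $\mu$. As in [6], $X\prec Y$, or $X=\mathcal O(Y)$, means that for each $\varepsilon>0$, w.o.p., $|X|\le\mu^{-\varepsilon}Y$ at all indices in the range considered. Since $\tau=O(\mu^{-4})$, P2 gives $v_k,w_{k+1}\prec1$.

c) $\mathcal M(f)$ denotes a finite sum of terms $F_k\xi_k$. Here $F_k\prec f_k$ is $\mathcal F_k$-measurable, and $\xi_k$ is an entry of one of

$$v_k,\quad w_{k+1},\quad v_k^2-R_v,\quad v_kw_{k+1},\quad w_{k+1}w_{k+1}^\top-Q_w.$$

For smooth $F$, Taylor's formula gives $\Delta F(\theta_k)=\mathcal M(\gamma)+\mathcal O(\gamma^2)$.

d) A *clock* is an adapted sequence $t_k\in(0,1]$, and $t_{ij}=\sum_{i\le k<j}t_k$. A sequence $\beta_k$ has *size* $\rho$ on this clock if $\sum_{i\le k<j}\beta_k\prec\rho(1+t_{ij})$ for all $i\le j$.

e) The *effective gain* and the *direction error* are

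$$\nu_k=\frac{\mu|\theta_k|^2}{\theta_k^\top\hat\theta_k},\qquad z_k=\theta_k-\frac{\nu_k}{\mu}\hat\theta_k.\tag{15}$$

Thus $z_k\perp\theta_k$, and (3) gives $y_k=\varphi_k^\top z_k+v_k$. We also put

$$m_k=\theta_k^\top P_k^{-1}\hat\theta_k,\qquad \pi_k=\sqrt\mu/m_k,\qquad k_1=\lceil\mu^{-1}\log^2\mu\rceil.$$

### B. Assumptions

For some $c_1>0$, let $\tau_1$ be the first $k$ at which $k=\tau$, $\theta_k^\top\hat\theta_k\le0$, or $|z_k|>c_1$.

**A1)** The regressor $\varphi_k$ is $\mathcal F_k$-measurable. For $k<\tau_1$, (3) holds and $\varphi_k\prec1$.

**A2)** The matrix $S(\theta)\ge0$ is smooth near $D$, and its null space is spanned by $\theta$.

**A3)** For $k<\tau_1$,

$$\varphi_k\varphi_k^\top-S(\theta_k)=\Delta U_k+\mathcal M(1)+r_k,\qquad |r_k|\le C|z_k||\varphi_k|^2+\mathcal O(\gamma),\tag{16}$$

where $U_k$ is adapted and $U_k\prec1$ for $k\le\tau_1$.

### C. The General Theorem

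**Theorem 4.1:** Consider (1), (6), and (7) under P2, P3, and A1)–A3). Then the conclusions of Theorem 3.1 hold. Moreover, if $|\tilde\theta_0|\le c_0$, then for $k_1\le k<\tau$,

$$\Delta\pi_k=\sqrt\mu\,\nu_k\Big(\frac1{|\theta_k|^2}-\frac{J_v(\theta_k)}2\pi_k^2\Big)+\beta_k,\tag{17}$$

$$\Delta\log\nu_k=-\frac{\sqrt\mu\,\pi_k\nu_k^2}{\mu+\nu_k}\,\frac{\partial J}{\partial\nu}(\nu_k,\theta_k)+\beta_k'.\tag{18}$$

Here $\beta$ has size $\sigma$ on the clock $\sqrt\mu\,\nu_k$, and $\beta'$ has size $\sigma$ on the clock $\nu_k^2/\sqrt\mu$.

The proof is in Appendix A.

### D. Discussion

Equation (17) keeps $\pi_k$ of order one after a transient. Equation (18) then says that the effective gain performs gradient descent on the performance formula of [9].

The source of this is the identity $(P_k^{-1}\hat\theta_k)^\top L_k=0$, which follows from (3). The vector $P_k^{-1}\hat\theta_k$ is a weighted sum of past values of $\varphi_ky_k$. The identity forces $\hat\theta_k$ to shrink when the new correction agrees with past ones, and to grow when it opposes them. The schemes in [4] and [13] compute a similar correlation deliberately.

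For LMS, (3) implies that $|\hat\theta_k|$ can only increase [3], so this two-way adjustment is absent. We make no claim about RLS.

## V. Analysis of the Regulator

Solving the plant equation for $u_k$, and writing $e_k=y_k-v_k$, we have for any control law

$$\varphi_k=H(\theta_k)\psi_k+h_0(\theta_k)e_k,\qquad \psi_{k+1}=A(\theta_k)\psi_k+gv_k+h_1(\theta_k)e_k.\tag{19}$$

The coefficients are smooth near $D$, and $g$ is constant. The matrix $H$ has rank $d-1$, with $H^\top\theta=0$.

The nonzero eigenvalues of $A$ are the reciprocals of the zeros of $b$, so $A$ is stable. The solution of $X=A^\top XA+I$ is smooth in $\theta$ and provides a Lyapunov function. Hence products of the $A(\theta_k)$ decay at a uniform exponential rate whenever $\theta_k$ stays near $D$ and its steps are small.

We have $S=H\Psi H^\top$, where $\Psi=A\Psi A^\top+R_vgg^\top$.

*Proof of Theorem 3.1:* Multiply $\theta,\hat\theta,w$ by $Q^{-1/2}$ and $\varphi$ by $Q^{1/2}$, and replace $P$ by $Q^{-1/2}PQ^{-1/2}$. This makes $Q=I$ and preserves $J_v$, $J_w$, and the form of (19). We still have $|\psi_k|\le C|\varphi_k|$. It remains to verify A1)–A3).

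For A1), take $c_1$ small. By (15), the estimate of $b_0$ is nonzero for $k<\tau_1$, so (3) holds. Then $|e_k|\le c_1|\varphi_k|$, and (19) gives $|e_k|\le Cc_1|\psi_k|$. This perturbation preserves exponential stability, so $\psi_k\prec1$ for $k\le\tau_1$ and $\varphi_k\prec1$ for $k<\tau_1$.

For A2), we must show that $\Psi>0$. In the ideal loop, $y=v$ and the transfer function from $v$ to $u$ is $-a/b$. A null vector of $\Psi$ therefore gives polynomials $\bar a,\bar b$, of degrees at most $n_a,n_b$ and without constant terms, such that $\bar ba=\bar ab$. By coprimeness, $(\bar a,\bar b)$ is a polynomial multiple of $(a,b)$. The degree condition makes the multiplier constant, and $b_0\ne0$ makes it zero.

For A3), define

$$\mathcal T_\theta(M)=\sum_{j\ge0}HA^jM(A^j)^\top H^\top,\qquad U_k=-\mathcal T_{\theta_k}(\psi_k\psi_k^\top).$$

Then $\mathcal T_\theta(M-AMA^\top)=HMH^\top$ and $\mathcal T_\theta(R_vgg^\top)=S$. By (19), up to terms bounded by $C|z_k||\varphi_k|^2$,

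$$\psi_{k+1}\psi_{k+1}^\top=A\psi_k\psi_k^\top A^\top+R_vgg^\top+\mathcal M(1),\qquad \varphi_k\varphi_k^\top=H\psi_k\psi_k^\top H^\top.$$

Since $\Delta\mathcal T_{\theta_k}\prec\gamma$, (16) follows. Theorem 4.1 now applies. □

## VI. Conclusions

Under the stated conditions, closing the loop changes the performance of the KF tracking algorithm in three ways.

- The length of the estimate, which the regressors do not excite, becomes a gain parameter and is driven to its best value.
- The loss is the minimum of the open-loop formula, even when the nominal gain is too large by a power of $\gamma$.
- For Gaussian noises and a design matrix of the right shape, neither probing nor knowledge of the drift rate can improve the leading term.

Arbitrary initial estimates, colored drift, and gains outside (11) are not covered.

## Appendix A. Proof of Theorem 4.1

We remove fast fluctuations by adding small correction terms, as in the perturbed test function method [12]. Inequalities are understood to hold w.o.p.

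**Lemma A.1:** Let $\rho$ be deterministic and $U\prec\rho$. Up to any stopping time not exceeding $\tau$, the sequence $\Delta U_k+\mathcal M(\rho\sqrt{t_k})+\mathcal O(\rho t_k)$ has size $\rho$.

*Proof:* Only a term $F_k\xi_k$ needs attention. Replace $F_k$ by zero outside the range, or if $|F_k|>\mu^{-\varepsilon}\rho\sqrt{t_k}$. This changes nothing w.o.p.

For each integer $l$, consider the martingale formed from those $k$ at which the elapsed clock time lies in $[l,l+1)$. Its quadratic variation is at most $2\mu^{-2\varepsilon}\rho^2\max_k\xi_k^2$. For $r\ge2$, the $L_r$ norm of the maximum of a martingale is at most $C_r$ times that of the square root of its quadratic variation [10]. Markov's inequality with large $r$ shows that all these martingales are bounded by $\mu^{-2\varepsilon}\rho$ w.o.p. An interval $[i,j)$ involves at most $t_{ij}+2$ of them. □

**Lemma A.2:** Let $Z_{k+1}=(I-M_k)Z_k+\beta_k+r_k$, where $\|I-M_k\|\le e^{-\alpha t_k}$, $M_k\prec t_k$, and $\beta$ has size $\rho$. Suppose that $\alpha>0$, or that $\alpha=0$ and $t_{ij}\prec1$. Then

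$$|Z_j|\le e^{-\alpha t_{ij}}|Z_i|+\sum_{i\le k<j}e^{-\alpha t_{k+1,j}}|r_k|+\mathcal O(\rho).$$

*Proof:* Let $\Phi$ be the transition matrix and $\beta_{kj}=\sum_{k\le l<j}\beta_l$. Summation by parts, as in [9, Lemma A.2], writes the contribution of $\beta$ as

$$\Phi(j,i+1)\beta_{ij}+\sum_{i<k<j}\Phi(j,k+1)M_k\beta_{kj}.$$

This is $\mathcal O(\rho)$, since $\sum_kt_ke^{-\alpha t_{k+1,j}}(1+t_{kj})\prec1$. The argument is pathwise. □

**Lemma A.3:** Let $\Delta X_k=t_kd_k+\beta_k$ be scalar, with $t_k|d_k|\le\rho$ and $|\beta_{ij}|\le\rho(1+t_{ij})$. Suppose that $d_k\le-h\le-\rho$ whenever $X_k>\bar X$. Then

$$X_j\le\max\{X_i-(h-\rho)t_{ij},\ \bar X+3\rho\}+\rho.$$

*Proof:* If $X_k>\bar X$ throughout $[i,j)$, sum the increments. Otherwise let $l$ be the last index there with $X_l\le\bar X$. Then $X_{l+1}\le\bar X+3\rho$, and we sum from $l+1$. □

### Basic identities

Put $\omega=\theta/|\theta|^2$ and $\Lambda=I-\theta\omega^\top$. Let $G$ be the pseudoinverse of $B=S^{1/2}$, and let $\tilde B=B+I-\Lambda$. These are smooth by A2), and $\tilde B\ge2\alpha I$ for some $\alpha>0$. On vectors orthogonal to $\theta$, $B$ and $\tilde B$ agree. Define

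$$N=P^{-1},\quad N^+=N+\mu\varphi\varphi^\top,\quad \eta=N\hat\theta,\quad x=\Lambda\eta,\quad Y=N\Lambda-B.$$

Thus $\eta=x+m\omega$. The matrix inversion lemma turns (6) and (7) into

$$N^+L=\varphi,\qquad I-\mu N_{k+1}=(I+\mu N^+)^{-1},\qquad \eta_{k+1}=(I-\mu N_{k+1})(\eta+\mu\varphi y).\tag{A.1}$$

Work up to $\tau_1$. Induction gives $\|N_k\|\le\max\{\|N_0\|,\max_{j<k}|\varphi_j|\}\prec1$. Hence $\Delta N=\mu(\varphi\varphi^\top-N^2)+\mathcal O(\mu^2)$. Since $(S-N^2)\Lambda=-NY-Y\tilde B$,

$$\Delta Y=-\mu(NY+Y\tilde B)+\mu(\varphi\varphi^\top-S)\Lambda+\mathcal M(\mu)+\mathcal O(\mu^2).$$

The map $Y\mapsto NY+Y\tilde B$ is symmetric in the Frobenius inner product, with eigenvalues between $2\alpha$ and $\mathcal O(1)$. By (16) and Lemmas A.1 and A.2,

$$|Y_k|\le Ce^{-\alpha\mu k}+C\mu\sum_{j<k}e^{-\alpha\mu(k-j)}|z_j||\varphi_j|^2+\mathcal O(\sqrt\mu).\tag{A.2}$$

Wherever $\eta\prec1$, (A.1) and $\Lambda N=B+Y^\top$ also give

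$$\Delta x=-\mu Bx+\mu\Lambda\varphi y+\mathcal M(\mu|\eta|)+\mathcal O(\mu|Y||\eta|+\mu^2).\tag{A.3}$$

### The start-up period

**Lemma A.4:** If $c_0$ is small enough, then $\tau_1>k_1$ and

$$\sum_{k<k_1}(\varphi_k^\top z_k)^2\le C|\tilde\theta_0|^2/\mu+\mathcal O(1).$$

For $k\le k_1$, we have $z_k,Y_k,x_k\prec e^{-\alpha\mu k/2}+\sqrt\mu$. At $k=k_1$, we have $\mu/2\le\nu\le2\mu$ and $0<\pi\prec\sqrt\mu$.

*Proof:* Lemma A.1 gives $\theta_k-\theta_0\prec\sqrt\mu$ in this period, so $\tau>k_1$. We may decrease $c_1$. Taking traces in (16) and absorbing $r_k$ then shows that

$$\mu\sum|\varphi_k|^2\le C\quad\text{on every interval of length at most }1/\mu\text{ before }\tau_1.\tag{A.4}$$

Fix $\varepsilon\in(0,1/4)$ and put $g_k=e^{-\alpha\mu k/2}+\mu^{1/2-\varepsilon}$. Stop at $k_1$, or earlier if $|\tilde\theta_k|>c_1$ or $|z_k|>c_1g_k/2$. Before stopping, $\nu/\mu\in[1/2,2]$. Up to and including the stopping time, (A.2) and (A.4) give $|Y_k|\le Cg_k$.

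By (A.1), the vector $f=N\tilde\theta$ satisfies

$$f_{k+1}=(I-\mu N_{k+1})(f_k-\mu\varphi_kv_k)+\gamma N_{k+1}w_{k+1}.$$

Lemma A.2 with $\alpha=0$ gives $|f_k|\le C|\tilde\theta_0|+\mathcal O(\sqrt\mu)$. Moreover,

$$\Delta(\Lambda f)=-\mu\tilde B\Lambda f-\mu Y^\top f+\mathcal M(\mu)+\mathcal O(\mu^2),$$

so $|\Lambda f|\le C|\tilde\theta_0|g_k+\mathcal O(\sqrt\mu)$. As $B\tilde\theta=\Lambda f-Y^\top\tilde\theta$, we obtain

$$|\Lambda\tilde\theta_k|\le C(|\tilde\theta_0|+|\tilde\theta_k|)g_k+\mathcal O(\sqrt\mu).\tag{A.5}$$

Now $z=(\nu/\mu)\Lambda\tilde\theta$ and $\|P_k\|\le C(1+\mu k)$. Summing $\Delta\tilde\theta=-\mu L\varphi^\top z+\mathcal M(\mu)$ gives

$$|\tilde\theta_k|\le|\tilde\theta_0|+\mathcal O(\sqrt\mu)+C\sum_{j<k}\mu(1+\mu j)g_j|\varphi_j|^2(|\tilde\theta_0|+|\tilde\theta_j|).$$

The weights have bounded sum by (A.4). Gronwall's inequality and (A.5) therefore give

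$$|\tilde\theta_k|\le C|\tilde\theta_0|+\mathcal O(\sqrt\mu),\qquad |z_k|\le C|\tilde\theta_0|g_k+\mathcal O(\sqrt\mu),$$

with $C$ independent of $c_0$ and $\varepsilon$. For small $c_0$, neither stopping inequality can occur up to $k_1$.

Since $\varepsilon$ is arbitrary, the bounds on $z$ and $Y$ follow. Then (A.4) bounds the loss, and (A.3) with Lemma A.2 bounds $x$. Finally, at $k_1$,

$$m=(\mu/\nu)\theta^\top N(\theta-z)\ge c/\log^2\mu.\qquad\square$$

### Bounds after start-up

Let $K$ be a large constant, to be chosen at the end. Let $\tau_2$ be the first $k\ge k_1$ at which $k=\tau$ or one of the following fails:

$$\frac\gamma K\le\nu\le K\mu,\qquad 0<\pi\le K,\qquad \pi+\frac\nu\mu\ge\frac1K,\qquad |z|+|x|\le\mu^{2/5}.\tag{A.6}$$

Increments are now considered for $k_1\le k<\tau_2$. We have both $\eta\prec\mu/\nu$ and $|\eta|\le|x|+C\sqrt\mu/\pi$. The third condition in (A.6) thus gives $\eta\prec1$. With $s=\sqrt{\mu\nu}$, we shall repeatedly use

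$$\gamma\prec\nu\prec s\prec\mu,\qquad \sqrt\mu\prec m\prec1.$$

Let $F$ be an adapted linear map on matrices, with $F\prec f$ and $\Delta F\prec f'$. From (16) and $F\Delta U=\Delta(FU)-(\Delta F)U_{k+1}$,

$$F[\varphi\varphi^\top-S]=\Delta U'+\mathcal M(f)+\mathcal O(f'+f|z|+f\gamma),\qquad U'\prec f+f'.\tag{A.7}$$

**Lemma A.5:** For $k_1\le k\le\tau_2$, we have $z\prec\sqrt\nu$ and $x,Y\prec\sqrt\mu$. With $\Xi=x^\top G\varphi\varphi^\top z$ and $w=w_{k+1}$,

$$\Delta\log\nu=\nu\Xi/m+\mathcal M(\nu)+\mathcal O(\nu s),\tag{A.8}$$

$$\Delta z=-\nu G\varphi y+\gamma\Lambda w+\mathcal M(\nu\sqrt\mu)+\mathcal O(\nu s),\tag{A.9}$$

$$\Delta x=-\mu Bx+\mu\Lambda\varphi y+\mathcal M(\mu m)+\mathcal O(\mu^{3/2}m),\tag{A.10}$$

$$\Delta m=\mu(\varphi^\top z)^2-\nu|x|^2-\frac{\nu m^2}{|\theta|^2}-\mu x^\top Bz+\mathcal M(sm)+\mathcal O(\mu sm).\tag{A.11}$$

*Proof:* Suppose that $z,x\prec\zeta$, where $\sqrt\mu\le\zeta\le\mu^{2/5}$, and put $\kappa=\zeta/\sqrt\mu$. By (A.2) and Lemma A.4, $Y\prec\zeta$.

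Equation (3) implies $\eta^\top L=0$, that is,

$$\omega^\top L=-x^\top L/m.\tag{A.12}$$

Hence $L\prec\kappa|\Lambda L|$. Multiplying $N^+L=\varphi$ by $G$ gives $\Lambda L=G\varphi+\mathcal O(\zeta|L|)$. Since $\zeta\kappa\le\mu^{3/10}$, it follows that

$$L\prec\kappa,\qquad \Lambda L=G\varphi+\mathcal O(\zeta\kappa).$$

Put $q=z-\nu Ly+\gamma w$. Then $\hat\theta_{k+1}=(\mu/\nu_k)(\theta_{k+1}-q)$, so that, exactly,

$$\nu_k/\nu_{k+1}=1-\omega_{k+1}^\top q,\qquad z_{k+1}=(\nu_{k+1}/\nu_k)\Lambda_{k+1}q.$$

Expand these, using $\omega^\top z=0$ and (A.12):

$$\Delta\log\nu=\nu\Xi/m+\mathcal M(\nu\kappa)+\mathcal O(\nu\zeta\kappa^2|z|+\nu^2\kappa^2),\tag{A.13}$$

$$\Delta z=-\nu G\varphi y+\gamma\Lambda w+\mathcal M(\nu\zeta\kappa)+\mathcal O(\nu\zeta\kappa|z|+\nu^2\kappa^2).\tag{A.14}$$

First take $\zeta=\mu^{2/5}$, as (A.6) permits. Since $\Xi/m\prec\kappa|z|$, the vector $\bar z=z/\sqrt\nu$ obeys

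$$\Delta\bar z=-\nu G\varphi\varphi^\top\bar z+\mathcal M(\sqrt\nu)+\mathcal O(\nu\mu^{3/10}|\bar z|+\nu).$$

Apply (A.7) with $f=\sqrt\nu|z|$ and $f'=\nu^{3/2}$. This gives

$$\Delta\bar z=-\nu\big(\tilde B+\mathcal O(\mu^{3/10})\big)\bar z+\beta,$$

where $\beta$ has size $1$ on the clock $\nu$. Lemma A.2 gives $\bar z\prec1$. Then (A.2) gives $Y\prec\sqrt\mu$, and (A.3) with Lemma A.2 gives $x\prec\sqrt\mu$.

We may now take $\zeta=\sqrt\mu$ in (A.13) and (A.14), which proves (A.8) and (A.9). Since $\eta\prec m$, (A.3) becomes (A.10).

Finally, (A.1) gives

$$\Delta m=\mu(\varphi^\top z)y-\mu(N^+\theta)^\top\eta_{k+1}+\gamma w^\top\eta_{k+1}.$$

The last term is $\mathcal M(\nu m)$, because $\eta_{k+1}$ is affine in $v_k$ with $\mathcal F_k$-measurable coefficients. In the middle term, substitute

$$N^+\theta=(\nu/\mu)\eta+Bz+\mathcal O(s),\qquad \eta_{k+1}=\eta+\mathcal O(\mu),\qquad |\eta|^2=|x|^2+m^2/|\theta|^2.$$

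This proves (A.11). □

### The slow equations

**Lemma A.6:** For $k_1\le k<\tau_2$, (17) and (18) hold with the stated sizes. Also,

$$(\varphi^\top z)^2=J(\nu,\theta)+\Delta U+\mathcal M(\sqrt\nu)+\mathcal O(\nu\sqrt\mu),\tag{A.15}$$

where $U$ is adapted, $U\prec1$, and $\Delta U\prec\sqrt\nu$.

*Proof:* Lemma A.5 implies

$$\Delta\nu/\nu=\mathcal M(\nu)+\mathcal O(\nu^{3/2}),\qquad \Delta m/m=\mathcal M(s)+\mathcal O(sm),\tag{A.16}$$

$$\Delta z=-\nu G\varphi v+\gamma\Lambda w+\mathcal O(\nu\sqrt\mu),\qquad \Delta x=\mu\Lambda\varphi v+\mathcal O(\mu m).\tag{A.17}$$

We compute the increments of three quadratic forms. For the terms linear in $\Delta z$ and $\Delta x$ we use (A.9) and (A.10), and for the quadratic terms we use (A.17). With $\chi=R_v\varphi^\top G\varphi$,

$$\Delta\frac{z^\top Bz}{2\nu}=-(\varphi^\top z)^2+\frac{\nu\chi}2+\frac{\gamma^2J_w}{2\nu}+\mathcal M(\sqrt\nu)+\mathcal O(\nu\sqrt\mu),\tag{A.18}$$

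$$\Delta(x^\top z)=\mu(\varphi^\top z)^2-\mu x^\top Bz-\nu\Xi-\mu\nu\chi+\mathcal M(sm)+\mathcal O(\mu sm),\tag{A.19}$$

$$\Delta\frac{\nu x^\top Gx}{2\mu}=-\nu|x|^2+\nu\Xi+\frac{\mu\nu\chi}2+\mathcal M(sm)+\mathcal O(\mu sm).\tag{A.20}$$

The changes of the coefficients are included in the error terms. By (A.16), the change of $B/\nu$ contributes $\mathcal M(\nu)+\mathcal O(\nu^{3/2})$ to (A.18). The change of $\nu G/\mu$ contributes $\mathcal M(\nu^2)+\mathcal O(\nu^2\sqrt\mu)$ to (A.20).

Since $GS=B$, (A.7) gives

$$\nu\chi=\nu J_v+\Delta U+\mathcal M(\nu)+\mathcal O(\nu^{3/2}),\qquad U\prec\nu.$$

Together with (A.18), this proves (A.15).

Write $X\simeq X'$ if

$$X-X'=\Delta U+\mathcal M(sm)+\mathcal O(\mu sm),$$

with $U$ adapted, $U\prec\mu$, and $\Delta U\prec\mu\sqrt\nu$. We have just shown that $\mu\nu\chi\simeq\mu\nu J_v$ and $\mu(\varphi^\top z)^2\simeq\mu J$. Also, (A.7) with $f=\mu s$ and $f'=\mu^{3/2}s$ gives $\mu\Xi\simeq\mu x^\top Bz$.

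The left sides of (A.19) and (A.20) are $\simeq0$. Therefore

$$(\mu+\nu)\Xi\simeq\mu(J-\nu J_v)=-\mu\nu\frac{\partial J}{\partial\nu},\qquad \nu|x|^2\simeq\nu\Xi+\frac{\mu\nu J_v}2.\tag{A.21}$$

Substitution in (A.11) leaves

$$\Delta m\simeq\frac{\mu\nu J_v}2-\frac{\nu m^2}{|\theta|^2}.\tag{A.22}$$

Suppose that $F>0$ is adapted and $\Delta F/F=\mathcal M(s)+\mathcal O(sm)$. The identity $F\Delta U=\Delta(FU)-U\Delta F-\Delta U\Delta F$ shows that $X\simeq X'$ implies

$$F(X-X')=\Delta(FU)+\mathcal M(Fsm)+\mathcal O(F\mu sm).$$

By (A.16), both $F=\sqrt\mu/m^2$ and $F=\nu/[m(\mu+\nu)]$ qualify. In both cases $FU\prec\sqrt\mu$.

Apply the first choice to (A.22), noting that $\Delta\pi=-F\Delta m+\mathcal O(s^2)$. Apply the second to the first relation in (A.21), and insert the result in (A.8). We obtain (17) and (18) with

$$\beta=\Delta U+\mathcal M(s)+\mathcal O(\mu s),\qquad \beta'=\Delta U'+\mathcal M(\nu)+\mathcal O(\nu s),\qquad U,U'\prec\sqrt\mu.$$

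On the respective clocks $t$, each martingale term is $\mathcal M(\mu^{1/4}\sqrt t)$ and each remainder is $\mathcal O(t\mu/\sqrt\nu)$. Since $\nu\ge\gamma/K$, Lemma A.1 gives size $\sigma$. □

### Completion of the proof

Put $t_k=\sqrt\mu\,\nu_k$, $t'_k=\nu_k^2/\sqrt\mu$, and $\rho=\mu^{-\varepsilon}\sigma$. Take $\varepsilon$ so small that $\rho\to0$. All statements below are first made up to and including $\tau_2$.

*Step 1: The variable $\pi$.* There are $\pi_-,\pi_+,h>0$, independent of $K$, such that the bracket in (17) is at least $h$ for $0<\pi\le2\pi_-$ and at most $-h$ for $\pi\ge\pi_+/2$. Apply Lemma A.3 to $\pi$ and $-\pi$. It gives $\pi\le\pi_+$ throughout, and $\pi\ge\pi_-$ from the first time $k_2$ at which $t_{k_1k_2}\ge4\pi_-/h$. Positivity of $\pi$ at $\tau_2$ follows from (A.16).

*Step 2: The gain before $k_2$.* The drift in (18) is

$$t_k\,\frac{\pi(\gamma^2J_w-\nu^2J_v)}{2\nu(\mu+\nu)}.$$

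It is at least $-Ct_k$, and the sums of $\beta'$ tend to zero because $t'_k\le Kt_k$. Hence $\nu\ge c\mu$ up to $k_2$. With this bound and $\gamma\le\mu/\delta$, the drift is also at most $Ct_k$. Thus $c\mu\le\nu\le C\mu$ up to $k_2$, with constants independent of $K$.

*Step 3: The gain after $k_2$.* Put $X_k=\log(\nu_k/\nu^*(\theta_k))$. The increment of $\log\nu^*$ is $\mathcal M(\gamma)+\mathcal O(\gamma^2)$, which has size $\sigma$ on the clock $t'$. Up to a term of that size,

$$\Delta X=-t'\,\frac{\mu\pi J_v}{2(\mu+\nu)}\,(1-e^{-2X}).$$

This drift points toward zero, with magnitude at least $h't'\min(|X|,1)$, where $h'>0$ may depend on $K$. Lemma A.3 gives

$$\min(X_{k_2},-1)-1\le X_k\le\max(X_{k_2},1)+1.$$

Hence $c\gamma\le\nu\le C\mu$, again with constants independent of $K$.

For large $K$, these bounds and Lemma A.5 show that all of (A.6) holds at $\tau_2$. Therefore $\tau_2=\tau$. This proves assertion i), as well as (17) and (18) on the whole range.

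*Step 4: Convergence.* We have $|X_{k_2}|\le C\log(1/\mu)$. By Lemma A.3, $|X|\le2$ from the moment the clock $t'$ has advanced by $C\log(1/\mu)$.

Suppose that $|X|\le2l$ from some time on, where $C\rho\le l\le1$. Apply Lemma A.3 to $\pm X$, with $\bar X=l/2$ and $h=h'l/2$. It shows that $|X|\le l$ after a further clock time $8/h'$.

Repeating this, we find $C'$ such that $|X_k|\le C\rho$ once $t'_{k_1k}\ge C'\log(1/\mu)$. Let $k_3$ be the first such time, or $\tau$ if that is earlier. Since $t'_k\ge c\gamma^2/\sqrt\mu$, we have $k_3\le k^*$. Now (12) follows from (15) and $z\prec\sqrt\mu$.

*Step 5: The loss.* Apply Lemma A.1 to (A.15), with clock $\mu\nu_k$ and size $\mu^{-1/2}$. For sums over $k_1\le k<n$,

$$\sum(y_k-v_k)^2=\sum J(\nu_k,\theta_k)+\mathcal O\Big(\mu^{-1/2}+\sqrt\mu\sum\nu_k\Big).$$

Before $k_3$, we have $\gamma J^*\le J(\nu_k,\theta_k)\le C\nu_k$. The Cauchy–Schwarz inequality gives

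$$\sum_{k_1\le k<k_3}\nu_k\le\big(k_3\sqrt\mu\,t'_{k_1k_3}\big)^{1/2}\prec\sqrt\mu/\gamma.$$

From $k_3$ on, $\nu_k\le C\gamma$ and

$$J(\nu_k,\theta_k)=\gamma J^*(\theta_k)\cosh X_k=\gamma J^*(\theta_k)+\mathcal O(\gamma\sigma^2).$$

The total error after $k_1$ is therefore $\mathcal O(\sigma^2/\gamma)$. Adding the start-up loss from Lemma A.4, and noting that $\gamma k_1\prec1$, proves (13). □

## Appendix B. Proof of Theorem 3.2

We use the following standard fact [1], [5]. In the Gaussian model (1), under any causal law, $\theta_k$ is conditionally Gaussian given the available observations. Its conditional covariance obeys the Kalman Riccati equation driven by the realized regressors.

**Lemma B.1:** Fix $l>0$ and let $n=\lfloor l/\gamma\rfloor$. Start at a known $\theta\in D$ with $|\psi_0|\le\gamma^{-1/4}$, and put $V=\sum_{k<n}e_k^2$. There is a constant $K=K(l)$ such that, for small $\gamma$,

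$$E\min(V,K)\ge lJ^0(\theta)-R_vd-3,$$

uniformly over these initial states and over causal laws.

*Proof:* Let $\psi^0_{k+1}=A(\theta)\psi^0_k+gv_k$ with $\psi_0^0=0$, and put $\varphi_k^0=H(\theta)\psi_k^0$. Write $S=S(\theta)$. The decomposition in Section V, with $e_k=0$ and $\theta$ frozen, gives

$$\max_{j\le n}\Big|\gamma\sum_{k<j}(\varphi^0_k\varphi_k^{0\top}-S)\Big|\to0\quad\text{in probability}.\tag{B.1}$$

Also, $\max_{k\le n}|\theta_k-\theta|\le\gamma^{1/3}$ with probability tending to one.

Work on $\{V\le K\}$, outside an event of vanishing probability. Stability of (19) gives

$$\sum_{k<n}|\varphi_k-\varphi_k^0|^2\le C\Big(\gamma^{-1/2}+K+\gamma^{2/3}\sum_{k<n}|\psi^0_k|^2\Big)=o(1/\gamma).\tag{B.2}$$

Thus (B.1) holds for $\varphi_k$ too. In particular, $\gamma\max_{k<n}|\varphi_k|^2\to0$.

Write the conditional covariance of $\theta_k$ as $\gamma X_k$. Then $X_0=0$ and

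$$\Delta X_k=\gamma\Big(Q_w-\frac{X_k\varphi_k\varphi_k^\top X_k}{R_v+\gamma\varphi_k^\top X_k\varphi_k}\Big).$$

We have $0\le X_k\le lQ_w$ and $\sum|\Delta X_k|\le C$. Summation by parts therefore allows $\varphi_k\varphi_k^\top$ to be replaced by $S$ in the summed equation, with error $o(1)$. Gronwall's inequality gives $\max_k|X_k-X(\gamma k)|\to0$, where

$$\dot X=Q_w-XSX/R_v,\qquad X(0)=0.$$

Let $W=(Q_w^{1/2}SQ_w^{1/2}/R_v)^{1/2}$. The solution is $X(t)=Q_w^{1/2}W^{-1}\tanh(tW)Q_w^{1/2}$, defined by continuity on the null space of $W$. Hence

$$\int_0^l\operatorname{tr}SX(t)\,dt=R_v\operatorname{tr}\log\cosh(lW)\ge lJ^0(\theta)-R_vd.\tag{B.3}$$

For a standard normal $\xi$, let $f(a)=E\min(a\xi^2,M)$. This function is Lipschitz, is bounded by $M$, and satisfies $f(a)\ge a-3a^2/M$. Adding a mean to a centered normal variable stochastically increases its absolute value. Since $e_k=\varphi_k^\top\theta_k$, it follows for $K\ge lM$ that

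$$E\min(V,K)\ge\sum_{k<n}E\min(e_k^2,\gamma M)\ge\gamma\sum_{k<n}Ef(\varphi_k^\top X_k\varphi_k).$$

On $\{V\le K\}$, replace $\varphi_k$ and $X_k$ by $\varphi^0_k$ and $X(\gamma k)$. The fourth moments of $\varphi_k^0$ are bounded, so (B.2) and (B.3) yield

$$E\min(V,K)\ge lJ^0(\theta)-R_vd-C(l)/M-lM\,P(V>K)-o(1).$$

Choose $M\ge C(l)$. If $P(V>K)\le1/(lM)$, the claim follows. Otherwise $E\min(V,K)\ge K/(lM)$, and the claim follows on choosing $K\ge l^2M\max_DJ^0$. □

*Proof of Theorem 3.2:* Divide time into blocks of length $n$. At most $2T/(l\gamma)$ blocks start before $\tau$. Call block $i$ *good* if $in<\tau$ and $|\psi_{in}|\le\gamma^{-1/4}$, and let $V_i$ be its loss.

Given the whole past at time $in$, including $\theta_{in}$, Lemma B.1 applies to each good block. The truncated losses are bounded, so Chebyshev's inequality for martingales gives

$$\sum_{i\ \rm good}\min(V_i,K)\ge\sum_{i\ \rm good}\big(lJ^0(\theta_{in})-R_vd-3\big)-O_P(\gamma^{-1/2}).$$

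The left side exceeds the total loss before $\tau$ by at most $K$.

On the event in (14), that loss is $O(1/\gamma)$. By (19), $\psi_k$ is the sum of two responses. The response to $v$ and $\psi_0$ is uniformly $o_P(\gamma^{-1/4})$. The response to $e$ has sum of squares $O(1/\gamma)$. Therefore only $O(\gamma^{-1/2})$ blocks starting before $\tau$ fail to be good.

Finally, $\theta_k$ varies by $o_P(1)$ within blocks, uniformly, and $J^0$ is uniformly continuous on $D$. On the event in (14) we thus have

$$\sum_{k<\tau}e_k^2\ge\gamma\sum_{k<\tau}J^0(\theta_k)-\frac{2T(R_vd+3)}{l\gamma}-o_P(1/\gamma).$$

The quantity $\gamma^2\sum_{k<\tau}J^0(\theta_k)$ is bounded away from zero in probability. Letting $\gamma\to0$ and then $l\to\infty$ proves (14). □
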